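\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ee}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Convergence of Monge-Kantorovich superquantiles]{Sharp conditions for the convergence of Monge-Kantorovich superquantiles with applications to empirical risk measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The center-outward superquantile and expected shortfall functions of Bercu, Bigot and Thurin average the Monge-Kantorovich quantile map along the radii of the unit ball of $\RR^d$. We determine when they characterize convergence in distribution for $d\ge2$. Expected shortfalls always do. For sequences dominated by a random variable $Z$, almost everywhere convergence of superquantiles does so if and only if $\int_0^\infty \PP(Z>\lambda)^{2/(d+1)}d\lambda$ is finite, and the convergence is then uniform in the direction when the limit is regular. In particular, the condition $\EE[Z\log Z]<\infty$ proposed earlier is not sufficient. Empirical superquantiles behave better: they satisfy a strong law of large numbers in almost every direction for every integrable distribution. Under a moment of order $q\in[1,(d+1)/2]$, the exceptional directions of a regular distribution have Hausdorff dimension at most $d+1-2q$, which is optimal. The plug-in multivariate conditional value at risk is almost surely unbounded when the moment of order $(d+1)/2$ is infinite.
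\end{abstract}

\maketitle

\noindent\emph{Keywords:} center-outward quantiles, superquantiles, expected shortfall, Lorentz spaces, law of large numbers, conditional value at risk.

\smallskip
\noindent\emph{AMS classifications:} 62H05, 60B10, 60F15, 49Q22.

\section{Introduction}

\subsection{Superquantiles and convergence in distribution}
A summary of the tails of a distribution is of little use unless it is stable under approximation of that distribution. On the real line, the superquantile $(1-\alpha)^{-1}\int_\alpha^1Q(t)dt$ of a quantile function $Q$ has this stability: it converges along every uniformly integrable sequence that converges in distribution. This paper identifies what replaces uniform integrability in dimension $d\ge2$.

Let $\BB$ be the open unit ball of $\RR^d$ and $\Sp$ the unit sphere. The spherical uniform distribution $U_d$ is the law of $R\Phi$, where $R$ and $\Phi$ are independent and uniform on $[0,1]$ and $\Sp$. The Monge-Kantorovich, or center-outward, quantile function of a probability measure $\nu$ is the gradient $Q$ of a convex function that sends $U_d$ to $\nu$, see \cite{CGHH,HBCM}. Bercu, Bigot and Thurin \cite{BBT} introduced the associated superquantile and expected shortfall functions. For $0<r<1$ and $\theta\in\Sp$, they are given by
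\begin{equation}\label{defSE}
S(r\theta)=\frac1{1-r}\int_r^1Q(t\theta)\,dt
\qquad\text{and}\qquad
E(r\theta)=\frac1r\int_0^rQ(t\theta)\,dt .
\end{equation}

Their convergence results concern random vectors $X_n$ and $X$ whose laws belong to the class $\mathcal P_*(\RR^d)$ of integrable distributions for which $Q$ is a homeomorphism from $\BB\setminus\{0\}$ onto its image. According to \cite[Theorem 2.3]{BBT}, $X_n$ converges in distribution to $X$ exactly when $E_n\to E$. The corresponding statement for superquantiles is \cite[Theorem 2.4]{BBT}. It asserts that
\begin{equation}\label{equiv}
X_n\overset{\mathcal L}{\longrightarrow}X\quad\Longleftrightarrow\quad S_n\to S\ \text{ almost everywhere},
\end{equation}
provided that $\|X_n\|\le Z$ for a random variable $Z\ge1$ with $\EE[Z\log Z]<\infty$. We shall see that this hypothesis is superfluous for one implication and insufficient for the other, and we shall find the exact condition on $Z$.

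\subsection{Background on the stability of center-outward quantiles}
Inside the ball, the stability of $Q$ is well understood. Local convergence of potentials or of quantile maps is established in \cite{CGHH,dBL,GS,HBCM}, and Segers \cite{Segers} obtained graphical convergence without moment or smoothness assumptions on the target. These results suffice for expected shortfalls. A superquantile, however, integrates $Q$ along a single radius up to the boundary, where $Q$ is unbounded.

Global estimates are available in mean square, see Delalande and M\'erigot \cite{DM} and, for recent sharp bounds on potentials, Letrouit and Manole \cite{LM}. Rates and limit laws for empirical potentials are studied in \cite{GMS}. Mean-square estimates do not control an individual radius. The closest uniform bound that we know of is Morrey's inequality, which bounds the potential when $\nu$ has a moment of order larger than $d$, and which underlies the moment assumption of \cite{DM}.

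Two ideas from other contexts are related to our arguments. Mass placed far away in a direction $e$ is the image under $Q$ of a set close to a cap $\{\langle u,e\rangle>1-h\}$. This is the geometry behind the link between breakdown points of transport quantiles and halfspace depth \cite{AG}. Such a cap has volume of order $h^{(d+1)/2}$, an exponent familiar from the theory of random polytopes \cite{BL}. Moreover, our main estimate bounds a boundary value by a sum over scales, in analogy with the Wolff potential estimates of Kilpel\"ainen and Mal\'y \cite{KM}. No result from these three papers is used in the proofs.

\subsection{Main contributions}
Throughout the paper,
\[
d\ge2\qquad\text{and}\qquad p=\frac{d+1}2 .
\]
Our main result, given in Theorems \ref{thm:suff} and \ref{thm:sharp}, is that \eqref{equiv} holds for all sequences dominated by $Z$ if and only if
\begin{equation}\label{lorentz}
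\int_0^\infty\PP(Z>\lambda)^{1/p}\,d\lambda<\infty ,
\end{equation}
that is, if and only if $Z$ belongs to the Lorentz space $L^{p,1}$. Under \eqref{lorentz}, no regularity of the laws is needed. If the limit alone belongs to $\mathcal P_*(\RR^d)$, the convergence is uniform on $\{0<\|u\|\le r\}$ for each $r<1$, whereas uniform convergence is stated in \cite{BBT} only for uniformly bounded supports. If \eqref{lorentz} fails, there is a dominated sequence in $\mathcal P_*(\RR^d)$ that converges in distribution and whose superquantiles are unbounded at every point. Thus \cite[Theorem 2.4]{BBT} does not hold as stated.

We also describe what is true without domination (Theorem \ref{thm:general}). Expected shortfalls characterize convergence in distribution for arbitrary laws. Convergence of superquantiles always implies convergence in distribution, and their convergence in a weighted $L^1$ norm is equivalent to convergence in the Wasserstein distance $W_1$.

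Finally, we treat empirical measures, which never belong to $\mathcal P_*(\RR^d)$. In spite of the counterexample, their superquantiles converge almost everywhere under a first moment only (Theorem \ref{thm:slln}), and we give the optimal bound on the dimension of the exceptional directions. Uniform consistency requires a moment of order $p$ (Theorem \ref{thm:unif}). For instance, the plug-in estimator of the conditional value at risk of \cite{BBT} is strongly consistent for a Student distribution exactly when the number of degrees of freedom exceeds $(d+1)/2$.

\subsection{Outline of the paper}
Section \ref{sec:conv} contains the definitions, an estimate of $Q$ along an arbitrary radius, and the characterizations of convergence in distribution. Section \ref{sec:emp} is devoted to empirical superquantiles, and Section \ref{sec:cvar} to uniform consistency and conditional values at risk. Open questions are collected in Section \ref{sec:conclu}.

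\section{Convergence of superquantiles and expected shortfalls}\label{sec:conv}

\subsection{Main definitions}
The letter $C$ stands for constants that depend only on $d$. We denote by $\sigma$ the uniform probability measure on $\Sp$, and by $\Sp(\theta,\delta)=\{\xi\in\Sp:\|\xi-\theta\|\le\delta\}$ a spherical cap. Its measure is at most $C\delta^{d-1}$, and at least $\delta^{d-1}/C$ if $\delta\le1$. The density of $U_d$ on $\BB$ is $\|u\|^{1-d}/|\Sp|\ge1/|\Sp|$, where $|\Sp|$ is the area of the sphere. For $e\in\Sp$ and $0<h\le1$, the inequality $\langle R\Phi,e\rangle>1-h$ forces $R>1-h$ and $\|\Phi-e\|^2<2h$. Hence there is $C_0=C_0(d)\ge1$ such that
\begin{equation}\label{cap}
U_d\big(\langle u,e\rangle>1-h\big)\le C_0h^p .
\end{equation}

Let $\nu$ be any probability measure on $\RR^d$. By McCann's theorem \cite{McCann}, there is a unique convex function $\psi:\BB\to\RR$ with $\psi(0)=0$ and $(\nabla\psi)_\#U_d=\nu$. We let $Q$ be any Borel selection of $\partial\psi$. All our results hold for every such choice, including the one made in \cite{BBT}. The map $Q$ is monotone, that is, $\langle Q(u)-Q(v),u-v\rangle\ge0$, and
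\[
L(r)=\sup_{\|u\|\le r}\|Q(u)\|
\]
is finite for $r<1$. For $\theta\in\Sp$ and $-1<a<b<1$,
\begin{equation}\label{radial}
\psi(b\theta)-\psi(a\theta)=\int_a^b\langle Q(t\theta),\theta\rangle\,dt ,
\end{equation}
and the integrand is nondecreasing. Formula \eqref{defSE} defines $E$ on all of $\BB\setminus\{0\}$. It defines $S$ in every direction $\theta$ such that $\int_0^1\|Q(t\theta)\|dt<\infty$, hence in almost every direction when $\nu$ is integrable.

\begin{definition}
A direction $\theta\in\Sp$ is regular for $\nu$ if $\psi$ is differentiable at $t\theta$ for almost every $t\in(0,1)$. The distribution $\nu$ is regular if all directions are regular.
\end{definition}

By Fubini's theorem, $\sigma$-almost every direction is regular, whatever $\nu$ is. A convex function is differentiable wherever a selection of its subdifferential is continuous, so every element of $\mathcal P_*(\RR^d)$ is regular.

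Objects attached to a measure $\nu_n$ carry the index $n$, and $\nu_n\to\nu$ means weak convergence. We set
\[
\Delta_n(\theta)=\int_0^1\|Q_n(t\theta)-Q(t\theta)\|\,dt .
\]
In every direction where $S_n$ and $S$ are defined,
\begin{equation}\label{SDelta}
\sup_{0<r<1}\,(1-r)\|S_n(r\theta)-S(r\theta)\|\le\Delta_n(\theta).
\end{equation}

The next quantities measure the tail of $\nu$ in narrow cones around a given direction. They do not involve any transport map.

\begin{definition}
For $j\ge1$, $\theta\in\Sp$ and $\lambda\ge0$, let $\delta_j=2^{3-j}$ and
\[
\Gamma_j(\theta,\lambda)=\big\{x\in\RR^d:\ \|x\|>\lambda,\ x/\|x\|\in\Sp(\theta,\delta_j)\big\}.
\]
For $\kappa>0$ and $J\ge0$, the conical quantiles and the tail sums of $\nu$ are
\[
\Lambda_j^\kappa(\nu,\theta)=\inf\big\{\lambda\ge0:\nu(\Gamma_j(\theta,\lambda))\le\kappa4^{-jp}\big\},
\qquad
T_J^\kappa(\nu,\theta)=\sum_{j>J}4^{-j}\Lambda_j^\kappa(\nu,\theta).
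\]
\end{definition}

By right continuity in $\lambda$,
\begin{equation}\label{galois}
\Lambda_j^\kappa(\nu,\theta)>\lambda\quad\Longleftrightarrow\quad\nu(\Gamma_j(\theta,\lambda))>\kappa4^{-jp}.
\end{equation}
In particular, $\Lambda_j^\kappa(\nu,\theta)>\lambda$ forces $4^{-j}<\kappa^{-1/p}\nu(\|x\|>\lambda)^{1/p}$. Writing $\Lambda_j^\kappa=\int_0^\infty\ind\{\Lambda_j^\kappa>\lambda\}d\lambda$ and summing a geometric series, we obtain for every $K\ge0$ that
\begin{equation}\label{Tlorentz}
\sup_{\theta\in\Sp}T_J^\kappa(\nu,\theta)\le4^{-J}K+\frac43\,\kappa^{-1/p}\int_K^\infty\nu(\|x\|>\lambda)^{1/p}\,d\lambda .
\end{equation}

\subsection{Interior properties}
The two lemmas below rely on standard monotonicity arguments. The second is essentially contained in \cite[Theorem 1.1]{Segers}, and we include its short proof for completeness.

\begin{lem}\label{lem:int}
If $0<r<1$ and $0\le\lambda<L(r)/2$, then
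\begin{equation}\label{intbound}
\nu(\|x\|>\lambda)\ge\frac1d\Big(\frac{1-r}4\Big)^d .
\end{equation}
Moreover, for every $u\in\BB$,
\begin{equation}\label{normradial}
\|Q(u)\|\le2\langle Q(u),u\rangle+3L(1/2).
\end{equation}
\end{lem}

\begin{proof}
Choose $u$ with $\|u\|\le r$ such that $y=Q(u)$ satisfies $\|y\|>2\lambda$, and let $\rho=(1-r)/4$. The open ball of center $u+3\rho y/\|y\|$ and radius $\rho$ lies in $\BB$, and its $U_d$-measure is at least $\rho^d/d$. For $v$ in this ball,
\[
4\rho\|Q(v)\|\ge\langle Q(v),v-u\rangle\ge\langle y,v-u\rangle\ge2\rho\|y\| ,
\]
so that $\|Q(v)\|>\lambda$. This proves \eqref{intbound}. For \eqref{normradial}, we may assume $Q(u)\ne0$ and take $v=Q(u)/(2\|Q(u)\|)$. Then
\[
\langle Q(u),u\rangle-\tfrac12\|Q(u)\|=\langle Q(u),u-v\rangle\ge\langle Q(v),u-v\rangle\ge-\tfrac32L(1/2).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:local}
We have $\nu_n\to\nu$ if and only if $\psi_n\to\psi$ on a dense subset of $\BB$. In that case, $Q_n\to Q$ at every point where $\psi$ is differentiable and $\sup_nL_n(r)<\infty$ for every $r<1$. Furthermore, for every compact set $\Theta$ of directions that are regular for $\nu$, and every $r<1$,
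\begin{equation}\label{localconv}
\lim_{n\to\infty}\sup_{\theta\in\Theta}\int_0^r\|Q_n(t\theta)-Q(t\theta)\|\,dt=0 .
\end{equation}
\end{lem}

\begin{proof}
We use the following facts from \cite[Theorems 10.8 and 24.5]{Rock}. If finite convex functions $\psi_n$ converge on a dense subset of $\BB$ to a finite convex function $\phi$, then they converge locally uniformly. Moreover, $Q_n(u_n)\to\nabla\phi(u)$ whenever $u_n\to u$ and $\phi$ is differentiable at $u$. In particular, $\nu_n\to(\nabla\phi)_\#U_d$, which gives one implication.

Conversely, assume that $\nu_n\to\nu$. Tightness and \eqref{intbound} yield $\sup_nL_n(r)<\infty$. By the Arzel\`a-Ascoli theorem, every subsequence of $(\psi_n)$ has a further subsequence that converges locally uniformly to a convex function $\phi$. We have $\phi(0)=0$ and $(\nabla\phi)_\#U_d=\nu$, so $\phi=\psi$.

If \eqref{localconv} failed, the integral would stay bounded away from zero along some $n_k\to\infty$ and $\theta_k\to\theta\in\Theta$. But $Q_{n_k}(t\theta_k)$ and $Q(t\theta_k)$ both tend to $Q(t\theta)$ for almost every $t$, and they are uniformly bounded for $t\le r$. This contradicts the dominated convergence theorem.
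\end{proof}

\subsection{An estimate along sign curves}
The following bound on the sign curve $t\mapsto Q(t\theta)$ is our main tool. It holds for every distribution and every direction.

\begin{prop}\label{prop:key}
There is $\kappa_0=\kappa_0(d)>0$ such that, for every probability measure $\nu$, every $\theta\in\Sp$ and every $k\ge1$,
\[
\int_{1-4^{-k}}^1\|Q(t\theta)\|\,dt\le80\sum_{j\ge1}\Big(\frac34\Big)^{(k-j)_+}4^{-j}\Lambda_j^{\kappa_0}(\nu,\theta).
\]
\end{prop}

\begin{proof}
Write $\Lambda_j=\Lambda_j^{\kappa_0}(\nu,\theta)$ and $h_j=4^{-j}$. For $s>0$ and $z\perp\theta$, let $[s,z]=(1-s)\theta+z$. This point belongs to $\BB$ if and only if $\|z\|^2<s(2-s)$. We follow $\psi$ along the discs
\[
D_j=\big\{[h_j,z]:\|z\|\le\sqrt{h_j}\big\}\subset\BB,\qquad j\ge1,
\]
through the numbers $g_j=\psi([h_j,0])$ and $m_j=\max_{D_j}\psi-g_j\ge0$.

\smallskip
\emph{Step 1.} We claim that, if $\kappa_0$ is small enough,
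\begin{equation}\label{step}
g_{j+1}+m_{j+1}\le g_j+\tfrac34m_j+h_j\Lambda_j .
\end{equation}
Fix $j$, put $h=h_j\le1/4$, and suppose that $\gamma=g_{j+1}+m_{j+1}-g_j-\frac34m_j$ is positive, since otherwise there is nothing to prove. Let $u=[h/4,z_0]$ maximize $\psi$ on $D_{j+1}$, so that $\|z_0\|\le\sqrt h/2$. By convexity of $\psi$ on $D_j$,
\begin{equation}\label{smalldisc}
\psi([h,z'])\le g_j+\tfrac34m_j=\psi(u)-\gamma\qquad\text{whenever }\|z'\|\le\tfrac34\sqrt h .
\end{equation}
Consider the cylinder
\[
V=\big\{[s,z]:\ |s-h/4|\le h/20,\ \|z-z_0\|\le\sqrt h/16\big\}.
\]
On $V$, we have $\|z\|\le\frac9{16}\sqrt h$ and $s(2-s)\ge0.38\,h>\frac{81}{256}h$. Hence $V\subset\BB$. The cylinder is symmetric about $u$, and its volume is a dimensional constant times $h\cdot h^{(d-1)/2}=h^p$. Therefore its half
\[
V^+=\{v\in V:\langle Q(u),v-u\rangle\ge0\}
\]
satisfies $U_d(V^+)\ge c_dh^p$ for some $c_d>0$. The subgradient inequality at $u$ gives $\psi\ge\psi(u)$ on $V^+$.

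Take $v=[s,z]\in V^+$ and write $Q(v)=a\theta+b$ with $b\perp\theta$. Let $w=[h,z']$, where $z'=\frac34\sqrt h\,b/\|b\|$ if $b\neq0$ and $z'=0$ otherwise. By \eqref{smalldisc} and the subgradient inequality at $v$,
\[
\gamma\le\psi(v)-\psi(w)\le\langle Q(v),v-w\rangle\le a(h-s)-\tfrac3{16}\sqrt h\,\|b\| .
\]
Since $0<h-s<h$, it follows that $a>\gamma/h$ and $\|b\|/a\le\frac{16}3\sqrt h\le\delta_j$. The distance from $Q(v)/\|Q(v)\|$ to $\theta$ is at most the tangent $\|b\|/a$ of the angle between these vectors. We have thus shown that $Q(V^+)\subset\Gamma_j(\theta,\gamma/h)$, and consequently
\[
\nu(\Gamma_j(\theta,\gamma/h))\ge c_dh^p .
\]
We now fix $0<\kappa_0<\min(c_d,64^{-d}/d)$. Then \eqref{galois} gives $\Lambda_j>\gamma/h$, which proves \eqref{step}.

\smallskip
\emph{Step 2.} Let $L=L(15/16)$. As $\Gamma_1(\theta,\lambda)=\{\|x\|>\lambda\}$, inequality \eqref{intbound} and the choice of $\kappa_0$ give $L\le2\Lambda_1$. The disc $D_1$ has radius $1/2$ and lies in $\{\|u\|\le15/16\}$, so $m_1\le L/2$. For $t\ge0$, the function $\phi(t)=\langle Q(t\theta),\theta\rangle+L$ is nonnegative, by monotonicity. Let $I_j\ge0$ be its integral over $[1-h_j,1-h_{j+1}]$. From \eqref{radial} and \eqref{step},
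\[
I_j+m_{j+1}\le\tfrac34m_j+h_j(\Lambda_j+L).
\]
Set $\Sigma_j=\sum_{i=1}^j(3/4)^{j-i}h_i\Lambda_i$. By induction,
\[
I_j+m_{j+1}\le\Big(\frac34\Big)^jm_1+\Sigma_j+\Big(\frac34\Big)^jL\sum_{i=1}^j3^{-i}\le\Sigma_j+\Big(\frac34\Big)^jL .
\]
In addition, \eqref{normradial} yields $\|Q(t\theta)\|\le2\phi(t)+3L$. Using $3h_j\le(3/4)^j$ and $L\le2\Lambda_1$, we obtain
\[
\int_{1-h_j}^{1-h_{j+1}}\|Q(t\theta)\|\,dt\le2I_j+3h_jL\le2\Sigma_j+6\Big(\frac34\Big)^j\Lambda_1\le20\,\Sigma_j .
\]
It remains to sum over $j\ge k$, noting that $\sum_{j\ge\max(i,k)}(3/4)^{j-i}=4(3/4)^{(k-i)_+}$.
\end{proof}

\begin{rem}
Taking $k=1$ and using $L\le2\Lambda_1$ together with \eqref{Tlorentz}, we find
\[
\sup_\BB|\psi|\le\sup_{\theta\in\Sp}\int_0^1\|Q(t\theta)\|\,dt\le C\int_0^\infty\nu(\|x\|>\lambda)^{1/p}\,d\lambda .
\]
For convex functions on the ball, the critical exponent $d$ of Morrey's inequality thus drops to $(d+1)/2$.
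\end{rem}

We shall use Proposition \ref{prop:key} through the following criterion.

\begin{lem}\label{lem:crit}
Let $\nu_n\to\nu$, and let $\Theta$ be a compact set of directions that are regular for $\nu$. Assume that
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}T_J^{\kappa_0}(\nu_n,\theta)=0 .
\]
Then $\sup_{\theta\in\Theta}\int_0^1\|Q(t\theta)\|dt<\infty$ and $\sup_{\theta\in\Theta}\Delta_n(\theta)\to0$.
\end{lem}

\begin{proof}
Given $\ee>0$, choose $J$ and $n_0$ such that $T_J^{\kappa_0}(\nu_n,\theta)\le\ee$ for $n\ge n_0$ and $\theta\in\Theta$. By tightness, there is $M$ such that $\Lambda_j^{\kappa_0}(\nu_n,\theta)\le M$ for all $j\le J$, all $n$ and all $\theta$. Take $k\ge J$ with $(3/4)^{k-J}M\le\ee$. Proposition \ref{prop:key} gives
\[
\int_{1-4^{-k}}^1\|Q_n(t\theta)\|\,dt\le160\,\ee\qquad(n\ge n_0,\ \theta\in\Theta).
\]
Since $\theta$ is regular, Lemma \ref{lem:local} and Fatou's lemma give the same bound for $Q$, which proves the first assertion. Combining both bounds with \eqref{localconv}, we get $\limsup_n\sup_\Theta\Delta_n\le320\,\ee$.
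\end{proof}

\subsection{Main results}
We begin with the statements that require no domination. Recall that, for integrable laws, $W_1(\nu_n,\nu)\to0$ means that $\nu_n\to\nu$ and that $\|x\|$ is uniformly integrable under $(\nu_n)$.

\begin{thm}\label{thm:general}
Let $\nu_n$ and $\nu$ be probability measures on $\RR^d$.
\begin{enumerate}
\item[(i)] We have $\nu_n\to\nu$ if and only if $E_n\to E$ almost everywhere. If $\nu$ is regular, the convergence is then uniform on compact subsets of $\BB\setminus\{0\}$.
\item[(ii)] If the laws are integrable and $S_n\to S$ in $U_d$-measure, then $\nu_n\to\nu$.
\item[(iii)] If the laws are integrable, then
\[
W_1(\nu_n,\nu)\to0\quad\Longleftrightarrow\quad\int_\BB(1-\|u\|)\,\|S_n(u)-S(u)\|\,dU_d(u)\to0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) If $\nu_n\to\nu$, apply \eqref{localconv} to each regular direction, or to $\Theta=\Sp$ when $\nu$ is regular. For the converse we argue as in \cite{BBT}. By \eqref{radial}, $\psi_n(u)=\langle E_n(u),u\rangle$. Hence $\psi_n\to\psi$ on a dense set, and Lemma \ref{lem:local} applies.

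(ii) Arguing along subsequences, we may assume that $S_n\to S$ almost everywhere. For almost every $\theta$, there is then a set $G\subset(0,1)$ of full measure such that $S_n(\pm r\theta)\to S(\pm r\theta)$ for all $r\in G$. For $a<b$ in $G$, identity \eqref{radial} gives
\begin{equation}\label{increments}
\psi_n(b\theta)-\psi_n(a\theta)=\big\langle(1-a)S_n(a\theta)-(1-b)S_n(b\theta),\theta\big\rangle\longrightarrow\psi(b\theta)-\psi(a\theta),
\end{equation}
and the same holds for $-\theta$. First take $a>1/2$. The slopes of the convex function $t\mapsto\psi_n(t\theta)$ on $[-1/2,1/2]$ lie between its chord slopes on $[-b,-a]$ and on $[a,b]$. They are therefore bounded by some $M$ independent of $n$, and $|\psi_n(t\theta)|\le M|t|$ for $|t|\le1/2$. We may now let $a\to0$ within $G$ in \eqref{increments}, which yields $\psi_n(b\theta)\to\psi(b\theta)$ for every $b\in G$. The conclusion follows from Lemma \ref{lem:local}.

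(iii) If $W_1(\nu_n,\nu)\to0$, the maps $Q_n$ are uniformly integrable and converge almost everywhere. Hence $\int\Delta_n\,d\sigma=\int\|Q_n-Q\|\,dU_d\to0$, and we conclude by \eqref{SDelta}. Conversely, assume the weighted convergence. By (ii), $\nu_n\to\nu$. Fubini's theorem gives
\[
\int_\BB\langle Q_n(u),u\rangle\,dU_d(u)=\int_\BB(1-\|u\|)\Big\langle S_n(u),\frac u{\|u\|}\Big\rangle dU_d(u)\longrightarrow\int_\BB\langle Q(u),u\rangle\,dU_d(u).
\]
Let $f_n(u)=2\langle Q_n(u),u\rangle+3\sup_mL_m(1/2)$. By \eqref{normradial}, $f_n\ge\|Q_n\|\ge0$. The functions $f_n$ converge almost everywhere, and their integrals converge to the integral of the limit. By Scheff\'e's lemma they converge in $L^1(U_d)$, so $(\|Q_n\|)$ is uniformly integrable.
\end{proof}

In particular, uniform integrability makes \eqref{equiv} true if almost everywhere convergence is replaced by convergence in measure. Pointwise convergence is governed by the exponent $p$.

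\begin{thm}\label{thm:suff}
Let $\nu_n$ and $\nu$ be integrable probability measures such that
\begin{equation}\label{UL}
\lim_{K\to\infty}\limsup_{n\to\infty}\int_K^\infty\nu_n(\|x\|>\lambda)^{1/p}\,d\lambda=0 .
\end{equation}
Then $\nu_n\to\nu$ if and only if $S_n\to S$ almost everywhere. If $\nu$ is regular, these properties are also equivalent to
\begin{equation}\label{unifS}
\lim_{n\to\infty}\sup_{u\in\BB\setminus\{0\}}(1-\|u\|)\,\|S_n(u)-S(u)\|=0 ,
\end{equation}
where $S$, and $S_n$ for large $n$, are defined on all of $\BB\setminus\{0\}$.
\end{thm}

\begin{proof}
Assume that $\nu_n\to\nu$. By \eqref{Tlorentz} and \eqref{UL}, the hypothesis of Lemma \ref{lem:crit} holds for every compact set $\Theta$ of regular directions. We apply it to each regular direction, or to $\Theta=\Sp$ when $\nu$ is regular, and use \eqref{SDelta}. The converse implications follow from Theorem \ref{thm:general}(ii).
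\end{proof}

Condition \eqref{UL} holds when the moments of some order $q>p$ are bounded. The next theorem shows that it is optimal among domination conditions. We say that $(X_n)$ is \emph{dominated by $Z$} if $\sup_n\|X_n\|\le Z'$ almost surely, for some random variable $Z'$ distributed as $Z$.

\begin{thm}\label{thm:sharp}
For a random variable $Z\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\int_0^\infty\PP(Z>\lambda)^{2/(d+1)}\,d\lambda<\infty$.
\item[(b)] Every sequence dominated by $Z$ that converges in distribution satisfies $S_n\to S$ almost everywhere, and satisfies \eqref{unifS} if its limit is regular.
\item[(c)] For every sequence dominated by $Z$ that converges in distribution, with all laws and the limit in $\mathcal P_*(\RR^d)$, there is at least one $u\in\BB\setminus\{0\}$ such that $(S_n(u))$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
Under (a), $Z$ is integrable, hence so are the laws in (b) and their limit. Moreover, \eqref{UL} holds, so (b) follows from Theorem \ref{thm:suff}. Clearly (b) implies (c). We now assume that (a) fails and construct a sequence contradicting (c).

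Let $U$ have law $U_d$ and first coordinate $U^{(1)}$. For $-1<t<1$, put $\tau(t)=\PP(U^{(1)}>t)\in(0,1)$ and
\begin{equation}\label{zeta}
\zeta(t)=\inf\{\lambda\ge0:\PP(Z>\lambda)\le\tau(t)\}\in[1,\infty).
\end{equation}
The function $\zeta$ is nondecreasing, and $\zeta(t)>\lambda$ if and only if $\tau(t)<\PP(Z>\lambda)$. Since $\tau(U^{(1)})$ is uniform, $Z'=\zeta(U^{(1)})$ is distributed as $Z$. By \eqref{cap},
\begin{equation}\label{zetadiv}
\int_0^1\zeta(t)\,dt=\int_0^\infty\!\!\int_0^1\ind\{\tau(1-h)<\PP(Z>\lambda)\}\,dh\,d\lambda\ge\int_0^\infty\Big(\frac{\PP(Z>\lambda)}{C_0}\Big)^{1/p}d\lambda=\infty .
\end{equation}
Hence, for each $k\ge2$, there is a continuous nondecreasing function $f_k$ on $[-1,1]$ such that
\[
f_k=0\ \text{ on }[-1,1-1/k],\qquad f_k\le\zeta/2\ \text{ on }(-1,1),\qquad F_k(1)>k,
\]
where $F_k(t)=\int_{-1}^tf_k$. Indeed, one may take for $f_k(t)$ the average of $\min(\zeta/2,M)\ind_{[1-1/k,1)}$ over $[t-\ee,t]$, with $M$ large and then $\ee$ small.

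For $e\in\Sp$, define
\[
Q_{k,e}(u)=\frac u2+f_k(\langle u,e\rangle)\,e=\nabla\Big(\frac{\|u\|^2}4+F_k(\langle u,e\rangle)\Big).
\]
This is a bounded continuous gradient of a convex function, and $\|Q_{k,e}(u)-Q_{k,e}(v)\|\ge\|u-v\|/2$. It is therefore the quantile function of a compactly supported law in $\mathcal P_*(\RR^d)$. Let $O_e$ be an orthogonal matrix sending the first basis vector to $e$. The random vector $X_{k,e}=Q_{k,e}(O_eU)$ has this law, and
\[
\|X_{k,e}\|\le\tfrac12+f_k(U^{(1)})\le Z'.
\]
Furthermore, $X_{k,e}=O_eU/2$ outside an event of probability $\tau(1-1/k)$. As $k\to\infty$, its law thus converges in total variation, uniformly in $e$, to the law of $U/2$, which belongs to $\mathcal P_*(\RR^d)$.

The open sets $\{\theta\in\Sp:F_k(\langle\theta,e\rangle)>k\}$ cover $\Sp$ as $e$ varies. Choose a finite set $\mathcal M_k$ of vectors $e$ for which they still cover $\Sp$. Let $(X_n)$ list the vectors $X_{k,e}$, $e\in\mathcal M_k$, in increasing order of $k$. This sequence is dominated by $Z$ and converges in distribution to $U/2$. Now fix $0<r<1$ and $\theta\in\Sp$. For every $k\ge2$ with $r\le1-1/k$, there is $e\in\mathcal M_k$ such that
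\[
(1-r)\langle S_{k,e}(r\theta),\theta\rangle\ge\int_r^1f_k(t\langle\theta,e\rangle)\langle\theta,e\rangle\,dt=F_k(\langle\theta,e\rangle)>k .
\]
Consequently, $\limsup_n\|S_n(u)\|=\infty$ for every $u\in\BB\setminus\{0\}$.
\end{proof}

\begin{rem}
If $\PP(Z>\lambda)=\lambda^{-p}$ for $\lambda\ge1$, then (a) fails, although $\EE[Z\log Z]<\infty$ because $p\ge3/2$. This gives a counterexample to \cite[Theorem 2.4]{BBT} in every dimension $d\ge2$. The proof given there identifies the expectation of a supremum over the $X_n$ with the integral of the same supremum over the $Q_n$. Each $Q_n(U)$ is distributed as $X_n$, but the joint laws of the two sequences may differ. In the construction above, all the $X_n$ are large on the same event, whereas the $Q_n$ are large on caps that sweep the whole sphere.
\end{rem}

\section{Empirical superquantiles}\label{sec:emp}

From now on, $X,X_1,X_2,\dots$ are independent with law $\nu$, and $\wh\nu_n$ is the empirical measure of $X_1,\dots,X_n$. Objects attached to $\wh\nu_n$ carry a hat. The map $\wh Q_n$ is bounded, so $\wh S_n$ is defined everywhere on $\BB\setminus\{0\}$. Almost surely, $\wh\nu_n\to\nu$. We study the random set
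\[
\mathcal D=\big\{\theta\in\Sp:\ \theta\text{ is regular for }\nu\text{ and }\wh\Delta_n(\theta)\text{ does not tend to }0\big\}.
\]
The bound \eqref{Tlorentz} ignores directions and is too crude when $X$ is merely integrable, so we estimate the tail sums directly. We write $\mathcal H^s$ for the Hausdorff measures and $\dim$ for the Hausdorff dimension.

\begin{lem}\label{lem:pop}
Let $\kappa>0$, and assume that $\EE\|X\|^q<\infty$ for some $1\le q\le p$. Then the set $\mathcal A_\kappa=\{\theta:T_0^\kappa(\nu,\theta)=\infty\}$ satisfies $\sigma(\mathcal A_\kappa)=0$ and $\dim\mathcal A_\kappa\le d+1-2q$.
\end{lem}

\begin{proof}
Fix $\lambda\ge0$ and call a pair $(\theta,j)$ heavy if $\Lambda_j^\kappa(\nu,\theta)>\lambda$. We use a Vitali selection. Successively for $j=1,2,\dots$, choose a maximal family of heavy pairs of index $j$ whose caps $\Sp(\theta,\delta_j)$ are disjoint from each other and from the caps already chosen. Denote the chosen pairs by $(\xi_l,j_l)$. By \eqref{galois} and disjointness,
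\[
\kappa\sum_l4^{-j_lp}\le\PP(\|X\|>\lambda).
\]
If $(\theta,j)$ is heavy, maximality provides $l$ with $j_l\le j$ and $\|\theta-\xi_l\|\le2\delta_{j_l}$. Applying this to the smallest such $j$, we get
\[
\sum_{j\ge1}4^{-j}\ind\{\Lambda_j^\kappa(\nu,\theta)>\lambda\}\le\frac43\sum_l4^{-j_l}\ind\{\theta\in\Sp(\xi_l,2\delta_{j_l})\}.
\]
Since $4^{-j}\delta_j^{d-1}\le C4^{-jp}$, the integral of the right-hand side with respect to $\sigma$ is at most $C\kappa^{-1}\PP(\|X\|>\lambda)$. Integration in $\lambda$ gives $\int T_0^\kappa(\nu,\theta)\,d\sigma(\theta)\le C\kappa^{-1}\EE\|X\|$, so $\sigma(\mathcal A_\kappa)=0$.

Next, each point of $\mathcal A_\kappa$ lies in infinitely many of the sets $B_j=\{\theta:\Lambda_j^\kappa(\nu,\theta)>4^j/j^2\}$. By \eqref{galois} and Markov's inequality, a maximal disjoint family of caps of radius $\delta_j$ centered in $B_j$ has at most
\[
\kappa^{-1}4^{jp}\,\PP(\|X\|>4^j/j^2)\le\kappa^{-1}j^{2q}\,2^{j(d+1-2q)}\,\EE\|X\|^q
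\]
elements. The caps with the same centers and radius $2\delta_j$ cover $B_j$. Therefore $\mathcal H^s(\mathcal A_\kappa)=0$ for every $s>d+1-2q$.
\end{proof}

We now compare the empirical tail sums with those of $\nu$. Let $\kappa_1=16^{-p}\kappa_0/2$.

\begin{lem}\label{lem:fluct}
Assume that $\EE\|X\|^q<\infty$ for some $1\le q\le p$. Almost surely, there is a set $\mathcal E\subset\Sp$ with $\mathcal H^{d+1-2q}(\mathcal E)=0$ such that, for all $\theta\notin\mathcal E$ and $J\ge2$,
\[
\limsup_{n\to\infty}T_J^{\kappa_0}(\wh\nu_n,\theta)\le T_{J-2}^{\kappa_1}(\nu,\theta).
\]
If $q=p$, then almost surely, for all $J\ge2$,
\[
\limsup_{n\to\infty}\sup_{\theta\in\Sp}T_J^{\kappa_0}(\wh\nu_n,\theta)\le\sup_{\theta\in\Sp}T_{J-2}^{\kappa_1}(\nu,\theta).
\]
\end{lem}

\begin{proof}
For $j\ge3$, let $\mathcal N_j$ be a maximal $\delta_j$-separated subset of $\Sp$. Every $\theta$ lies within distance $\delta_j$ of some $\xi\in\mathcal N_j$, and then
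\begin{equation}\label{nested}
\Gamma_j(\theta,\lambda)\subset\Gamma_{j-1}(\xi,\lambda)\subset\Gamma_{j-2}(\theta,\lambda).
\end{equation}
The caps $\Sp(\xi,2\delta_j)$, $\xi\in\mathcal N_j$, have bounded overlap, so that
\begin{equation}\label{overlap}
\sum_{\xi\in\mathcal N_j}\nu(\Gamma_{j-1}(\xi,\lambda))\le C\,\PP(\|X\|>\lambda).
\end{equation}
Fix $\eta>0$. For $m\ge1$ and $j\ge3$, set
\[
N_m=4^{mp}\qquad\text{and}\qquad\lambda_{m,j}=\eta\,4^j\,2^{-|m-j|}.
\]
A triple $(m,j,\xi)$ with $\xi\in\mathcal N_j$ is called bad in the following two cases:
\begin{itemize}
\item $j\le m$, and $(\wh\nu_n-\nu)\big(\Gamma_{j-1}(\xi,2^l\lambda_{m,j})\big)>\kappa_04^{-jp}/2$ for some integers $n\ge N_m$ and $l\ge0$;
\item $j>m$, and $X_n\in\Gamma_{j-1}(\xi,\lambda_{m,j})$ for some $n<N_{m+1}$.
\end{itemize}

\emph{Step 1: bad triples are rare.} Let $b_{m,j}$ be the expected number of bad triples with indices $m$ and $j$. For a Borel set $A$, the sequence $\wh\nu_n(A)$ is a reverse martingale, and Doob's inequality gives
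\[
\PP\Big(\sup_{n\ge N}|\wh\nu_n(A)-\nu(A)|>t\Big)\le\frac{\nu(A)}{Nt^2}.
\]
Together with \eqref{overlap} and union bounds, this yields
\begin{align*}
b_{j+i,j}&\le C\,4^{jp}4^{-ip}\sum_{l\ge0}\PP(\|X\|>\eta\,2^{l-i}4^j)&&(i\ge0),\\
b_{m,m+i}&\le C\,4^{mp}\,\PP(\|X\|>\eta\,2^i4^m)&&(i\ge1).
\end{align*}
For every $a>0$, we have $\sum_{j\ge1}4^{jq}\,\PP(\|X\|>a4^j)\le\frac43a^{-q}\EE\|X\|^q$. Using also $4^{-j(p-q)}\le4^{-m(p-q)}$ for $j>m$, we deduce that
\[
\sum_{m,j}4^{-j(p-q)}b_{m,j}\le C\eta^{-q}\,\EE\|X\|^q\Big(\sum_{i,l\ge0}2^{-i(2p-q)}2^{-lq}+\sum_{i\ge1}2^{-iq}\Big)<\infty .
\]
As $2(p-q)=d+1-2q$, it follows that almost surely
\begin{equation}\label{badsum}
\sum_{(m,j,\xi)\text{ bad}}\delta_j^{\,d+1-2q}<\infty .
\end{equation}
Let $\mathcal E_\eta$ be the set of $\theta$ that belong to $\Sp(\xi,\delta_j)$ for infinitely many bad triples. If $q<p$, the tails of the series \eqref{badsum} provide covers showing that $\mathcal H^{d+1-2q}(\mathcal E_\eta)=0$. If $q=p$, there are finitely many bad triples, and $\mathcal E_\eta$ is empty.

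\smallskip
\emph{Step 2: comparison.} Let $\theta\notin\mathcal E_\eta$. For all large $m$, no triple $(m,j,\xi)$ with $\|\theta-\xi\|\le\delta_j$ is bad. When $q=p$, this holds for all $m$ beyond a threshold independent of $\theta$. Fix such an $m$ and let $N_m\le n<N_{m+1}$. We claim that, for all $j\ge3$,
\begin{equation}\label{compare}
\Lambda_j^{\kappa_0}(\wh\nu_n,\theta)\le\lambda_{m,j}+2\Lambda_{j-2}^{\kappa_1}(\nu,\theta).
\end{equation}
If $j>m$, then $\wh\nu_n(\Gamma_j(\theta,\lambda_{m,j}))=0$ by \eqref{nested}, and \eqref{compare} follows. If $j\le m$, let $\lambda$ be the smallest number of the form $2^l\lambda_{m,j}$, $l\ge0$, that is at least $\Lambda_{j-2}^{\kappa_1}(\nu,\theta)$. It does not exceed the right-hand side of \eqref{compare}. By \eqref{nested} and \eqref{galois},
\[
\wh\nu_n(\Gamma_j(\theta,\lambda))\le\nu(\Gamma_{j-2}(\theta,\lambda))+\frac{\kappa_0}24^{-jp}\le\kappa_14^{-(j-2)p}+\frac{\kappa_0}24^{-jp}=\kappa_04^{-jp},
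\]
which proves \eqref{compare}. Multiplying by $4^{-j}$ and summing over $j>J$, we obtain
\[
T_J^{\kappa_0}(\wh\nu_n,\theta)\le3\eta+T_{J-2}^{\kappa_1}(\nu,\theta).
\]
Both assertions follow by taking $\eta=1/k$ for all $k\ge1$ and $\mathcal E=\bigcup_k\mathcal E_{1/k}$.
\end{proof}

\begin{thm}\label{thm:slln}
Let $\nu$ be any integrable distribution. Almost surely, $\sigma(\mathcal D)=0$. In particular, almost surely, for $\sigma$-almost every $\theta$,
\[
\lim_{n\to\infty}\sup_{0<r<1}\,(1-r)\,\|\wh S_n(r\theta)-S(r\theta)\|=0 .
\]
If moreover $\EE\|X\|^q<\infty$ for some $1\le q\le p$, then almost surely
\[
\dim\mathcal D\le d+1-2q .
\]
\end{thm}

\begin{proof}
We work on the event where $\wh\nu_n\to\nu$ and the conclusion of Lemma \ref{lem:fluct} holds. Let $\theta$ be a regular direction outside $\mathcal A_{\kappa_1}\cup\mathcal E$. Then $T_J^{\kappa_1}(\nu,\theta)\to0$ as $J\to\infty$, so Lemma \ref{lem:crit} applies with $\Theta=\{\theta\}$. Hence $\mathcal D\subset\mathcal A_{\kappa_1}\cup\mathcal E$. Lemmas \ref{lem:pop} and \ref{lem:fluct} give the bound on the dimension. With $q=1$, they give $\sigma(\mathcal D)=0$, because $\sigma$ is a multiple of $\mathcal H^{d-1}$ on $\Sp$.
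\end{proof}

Exceptional directions do occur, because a single large observation distorts $\wh S_n$ on a cap of radius
\[
r_n=(2C_0n)^{-1/(d+1)}.
\]

\begin{lem}\label{lem:one}
If $X_n\ne0$, then for all $0<\alpha<1$ and $\theta\in\Sp(X_n/\|X_n\|,r_n)$,
\[
\|\wh S_n(\alpha\theta)\|\ge\frac{\|X_n\|}{2(2C_0n)^{1/p}}-2\wh L_n(\alpha).
\]
Moreover, almost surely, $\sup_n\wh L_n(\alpha)<\infty$ for all $\alpha<1$.
\end{lem}

\begin{proof}
Let $e=X_n/\|X_n\|$ and $h=r_n^2=(2C_0n)^{-1/p}$. The set $\{\wh Q_n=X_n\}$ has $U_d$-measure at least $1/n>C_0h^p$. By \eqref{cap}, it contains a point $u$ with $\langle u,e\rangle\le1-h$. On the other hand, $\langle\theta,e\rangle\ge1-h/2$. The subgradient inequalities at $u$ and at $0$ give
\[
\lim_{t\to1}\wh\psi_n(t\theta)\ge\wh\psi_n(u)+\langle X_n,\theta-u\rangle\ge-\wh L_n(\alpha)+\frac h2\|X_n\| .
\]
Since $\wh\psi_n(\alpha\theta)\le\wh L_n(\alpha)$, identity \eqref{radial} shows that $(1-\alpha)\langle\wh S_n(\alpha\theta),\theta\rangle\ge h\|X_n\|/2-2\wh L_n(\alpha)$. This implies the first assertion. The second one follows from Lemma \ref{lem:local}.
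\end{proof}

\begin{prop}\label{prop:dim}
Let $X$ be spherically symmetric with $\PP(\|X\|>\lambda)=(1+\lambda)^{-\beta}$, where $1<\beta<p$. Then $\nu\in\mathcal P_*(\RR^d)$ and, almost surely, $\dim\mathcal D=d+1-2\beta$. Consequently, the bound of Theorem \ref{thm:slln} cannot be lowered for any $q\in[1,p)$.
\end{prop}

\begin{proof}
Here $Q(r\theta)=((1-r)^{-1/\beta}-1)\theta$, so $\nu\in\mathcal P_*(\RR^d)$. The upper bound follows from Theorem \ref{thm:slln} by letting $q\uparrow\beta$.

For the lower bound, we use the mass transference principle of Beresnevich and Velani \cite[Theorem 3]{BV}, which reads as follows on the sphere. Let $0<s<d-1$, $\xi_k\in\Sp$ and $\rho_k\to0$. If $\limsup_k\Sp(\xi_k,\rho_k^{s/(d-1)})$ has full $\sigma$-measure, then $\limsup_k\Sp(\xi_k,\rho_k)$ has infinite $\mathcal H^s$-measure.

Fix $0<s<d+1-2\beta$. Let $\xi_n=X_n/\|X_n\|$ and $I=\{n\ge2:\|X_n\|>n^{1/p}\log n\}$. For fixed $\theta$, the events
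\[
\big\{n\in I\ \text{ and }\ \theta\in\Sp(\xi_n,r_n^{s/(d-1)})\big\}
\]
are independent. Their probabilities are of order $n^{-(2\beta+s)/(d+1)}(\log n)^{-\beta}$, which is not summable. By the Borel-Cantelli lemma and Fubini's theorem, almost surely, the caps indexed by $I$ satisfy the hypothesis of the mass transference principle. Therefore $\limsup_{n\in I}\Sp(\xi_n,r_n)$ has dimension at least $s$. By Lemma \ref{lem:one}, $(\wh S_n(\theta/2))$ is unbounded for every $\theta$ in this set, which is thus contained in $\mathcal D$. We conclude by letting $s\uparrow d+1-2\beta$ along a sequence. The last assertion follows by taking $\beta>q$ close to $q$.
\end{proof}

\section{Multivariate conditional values at risk}\label{sec:cvar}

The multivariate conditional value at risk of level $\alpha\in(0,1)$ is defined in \cite{BBT} by
\[
\rho_\alpha^S(\nu)=\sup_{\theta\in\Sp}\|S(\alpha\theta)\|_1 ,
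\]
where $\|\cdot\|_1$ is the $\ell^1$ norm. Since this is a supremum over directions, almost everywhere convergence does not suffice to estimate it. To state the uniform result, we measure the angular concentration of the $p$-th moment by
\[
\omega(\delta)=\sup_{\theta\in\Sp}\EE\big[\|X\|^p\,\ind\{X\ne0,\ X/\|X\|\in\Sp(\theta,\delta)\}\big].
\]

\begin{thm}\label{thm:unif}
\emph{(i)} Assume that $\nu$ is regular and that at least one of the integrals
\begin{equation}\label{twoconds}
\int_0^\infty\PP(\|X\|>\lambda)^{1/p}\,d\lambda,\qquad\int_0^1\omega(\delta)^{1/p}\,\frac{d\delta}\delta
\end{equation}
is finite. Then almost surely
\[
\lim_{n\to\infty}\sup_{u\in\BB\setminus\{0\}}(1-\|u\|)\,\|\wh S_n(u)-S(u)\|=0,
\]
and $\rho_\alpha^S(\wh\nu_n)\to\rho_\alpha^S(\nu)<\infty$ for all $\alpha\in(0,1)$.

\emph{(ii)} If $\nu$ is any distribution with $\EE\|X\|^p=\infty$, then almost surely $\limsup_n\rho_\alpha^S(\wh\nu_n)=\infty$ for all $\alpha\in(0,1)$.
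\end{thm}

\begin{proof}
(i) We claim that in both cases
\begin{equation}\label{twofacts}
\EE\|X\|^p<\infty\qquad\text{and}\qquad\lim_{J\to\infty}\sup_{\theta\in\Sp}T_J^{\kappa_1}(\nu,\theta)=0 .
\end{equation}
Suppose that the first integral in \eqref{twoconds} has a finite value $M$. Then $\lambda\,\PP(\|X\|>\lambda)^{1/p}\le M$ for all $\lambda$, and hence $\EE\|X\|^p=p\int_0^\infty\lambda^{p-1}\PP(\|X\|>\lambda)d\lambda\le pM^p$. The second part of \eqref{twofacts} follows from \eqref{Tlorentz}. Suppose instead that the second integral is finite. Covering $\Sp$ by finitely many small caps gives $\EE\|X\|^p<\infty$. By Markov's inequality,
\[
4^{-j}\Lambda_j^{\kappa_1}(\nu,\theta)\le\big(\omega(\delta_j)/\kappa_1\big)^{1/p},
\]
and the right-hand side is summable because $\omega$ is nondecreasing. This proves \eqref{twofacts}. By Lemma \ref{lem:fluct} with $q=p$, the hypothesis of Lemma \ref{lem:crit} holds almost surely with $\Theta=\Sp$. All the assertions follow from that lemma and \eqref{SDelta}.

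(ii) For every $K>0$, we have $\sum_n\PP(\|X_n\|>Kn^{1/p})=\infty$. By the Borel-Cantelli lemma, $\limsup_nn^{-1/p}\|X_n\|=\infty$ almost surely. We conclude by Lemma \ref{lem:one}.
\end{proof}

\begin{ex}
Let $X=YA\Phi$ have a regular elliptical law, where $A$ is an invertible matrix and $Y\ge0$ is independent of the uniform direction $\Phi$. The law of $A\Phi/\|A\Phi\|$ has a bounded density with respect to $\sigma$, so $\omega(\delta)\le C_A\,\EE[Y^p]\,\delta^{d-1}$ for a constant $C_A$. By Theorem \ref{thm:unif}, $\rho_\alpha^S(\wh\nu_n)$ converges almost surely to a finite limit if and only if $\EE\|X\|^{(d+1)/2}<\infty$, and the limit is then $\rho_\alpha^S(\nu)$. This applies to Student distributions, which are regular by \cite{Figalli} because their densities are positive and continuous on $\RR^d$. For instance, a spherical Student distribution with four degrees of freedom has a finite variance and a finite $\rho_\alpha^S$, yet the plug-in estimator is almost surely unbounded as soon as $d\ge7$.
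\end{ex}

\begin{ex}\label{ex:moment}
A moment of order $p$ alone cannot replace \eqref{twoconds}. Let $\PP(Z>\lambda)=(\lambda(1+\log\lambda))^{-p}$ for $\lambda\ge1$, so that $\EE[Z^p]<\infty$ while \eqref{lorentz} fails. The function $\zeta$ of \eqref{zeta} is continuous. With $e_1$ the first basis vector, the map $Q(u)=u+\zeta(\langle u,e_1\rangle)e_1$ is the quantile function of a law in $\mathcal P_*(\RR^d)$ with a finite moment of order $p$. By \eqref{zetadiv}, its superquantile is infinite in the direction $e_1$.
\end{ex}

\section{Conclusion and perspectives}\label{sec:conclu}

The integrability needed for center-outward superquantiles to converge depends on the mode of convergence. A first moment is the right scale for convergence in mean, and for almost everywhere convergence along empirical measures. Uniform convergence, and almost everywhere convergence along general sequences, are governed by the exponent $(d+1)/2$, which comes from the curvature of the reference ball.

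Some questions remain open. Theorem \ref{thm:unif} settles uniform consistency for regular elliptical laws, but its necessary and sufficient conditions do not coincide in general. In view of Example \ref{ex:moment}, one may ask whether a moment of order $(d+1)/2$ together with the continuity of $S$ is enough. We have not addressed rates of convergence. Finally, Lemma \ref{lem:one} shows that isolated large observations suffice to destroy uniform consistency, so it would be useful to know whether trimming or entropic regularization restores it under weaker moment conditions.

\end{document}
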